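# Sign-Perturbed Sums for ARX Systems: Global Strong Consistency and Its Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method turns a finite record of an ARX system into a confidence region with exact coverage $1-q/m$, where the integers $q$ and $m$ are selected by the user. Carè, Weyer, Csáji and Campi proved that the part of this region lying in a compact set of uniformly stable models shrinks to the true parameter. We prove that the entire region does so, for the same algorithm and under weaker conditions on the noise and the input. If the true system has no pole outside the unit circle, this holds for every $q$. If $q$ is at least the number $d$ of parameters, it holds wherever the poles lie. The bound $q\ge d$ cannot be improved. For Gaussian noise we determine the exact threshold on $q$ for each explosive system, and we show that below it a false parameter stays in the region forever with positive probability.

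## 1 Introduction

A model identified from noisy data is of limited use without a statement about its accuracy. The classical statement is a confidence ellipsoid derived from the central limit theorem [1], whose coverage is correct only in the limit of long records. The *Sign-Perturbed Sums* (SPS) method of Csáji, Campi and Weyer [2, 3] gives regions with exactly the prescribed coverage at every sample size, provided that the noise is symmetric.

Exact coverage does not by itself make a region informative. One also wants *strong consistency*: the region should almost surely collapse to the true parameter. For regressors that are independent of the noise, this was proved in [4]. Boundedness conditions [5] and finite-sample size bounds [6, 7] are also available in that setting.

In an autoregressive exogenous (ARX) system the regressors contain past outputs. One remedy is to change the statistic by using instrumental variables [8]. The other is to keep the least-squares statistic and to simulate new outputs from each candidate model. Carè, Weyer, Csáji and Campi [9] proved strong consistency of this second algorithm. Their theorem concerns the intersection of the region with a given compact set $\Theta_c$ of uniformly stable models. It also requires coprime system polynomials and independent noise with eighth moments.

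Nothing is said there about the rest of the parameter space, and we know of no later result that covers it. The question is not a formality. Kolumbán, Vajk and Schoukens [10] showed, for an output-error model, that SPS regions can have remote components. For an unstable candidate the simulated outputs are exponentially sensitive to the parameter, so the equicontinuity argument of [9] is unavailable. Moreover, a user who collects data to find out whether a plant is stable cannot assume the answer.

This paper analyses the algorithm of [9] on all of $\mathbb R^d$. Let $k$ be the number of true poles of modulus at least one, and call a pole *explosive* if its modulus exceeds one. We prove the following.

- The whole region is strongly consistent if there is no explosive pole, or if $q>d-k$. No compactness or stability condition is placed on the candidates. The noise may be dependent, second moments replace eighth moments, and coprimeness is unnecessary unless the noise dies out.
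- For Gaussian noise and a system with a real explosive pole, the condition $q>d-k$ is also necessary. If all explosive poles are non-real and the input is generic, the exact condition is $2q>d-k$.

Consequently, SPS is strongly consistent for all systems of given orders if and only if $q\ge d$. Coverage depends only on $q/m$, so this condition can be met at any confidence level.

*Structure of the paper.* Sections 2 and 3 describe the setting and the algorithm. Section 4 states the consistency theorem (Theorem 1) and the threshold theorem (Theorem 2). Section 5 works out a first-order example, and Section 6 lists open problems. All proofs are in Appendix A, and the standard tools are in Appendix B.

Several ingredients come from earlier work. The view of SPS as a comparison of perturbed datasets is from [10] and is also used in [9]. Bounding a prediction error by Jensen's formula, and reflecting poles in the unit circle, are classical in prediction theory [11]. Our passage to a stationary limit is a form of Furstenberg's correspondence principle [12]. That random series have no atoms goes back to Lévy [13], and Lai and Wei [14] used a fact of this kind for least squares in explosive autoregressions. The correlation behind our negative result is the one that Nielsen [15] and Phillips and Magdalinos [16] identified as the cause of inconsistency in singular vector autoregressions.

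## 2 Problem Setting

### 2.1 Data generating system and problem formulation

The scalar output $Y_t$, input $U_t$ and noise $N_t$ satisfy

$$Y_t+a_1^*Y_{t-1}+\dots+a_{n_a}^*Y_{t-n_a}=b_1^*U_{t-1}+\dots+b_{n_b}^*U_{t-n_b}+N_t,\qquad t\ge1, \tag{1}$$

with $n_a\ge1$ and $n_b\ge0$. We put $d=n_a+n_b$. As in the asymptotic analysis of [9], all signals vanish for $t\le0$.

We identify a real signal $x$ with the formal power series $\sum_{t\ge1}x_tz^t$, so multiplication by $z$ is the unit delay. The termwise product of two signals is $x\circ y$. To $\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^{\mathrm T}$ we attach the polynomials

$$A_\theta=1+a_1z+\dots+a_{n_a}z^{n_a},\qquad B_\theta=b_1z+\dots+b_{n_b}z^{n_b}.$$

Those of the true parameter $\theta^*$ are $A^*$ and $B^*$, and (1) reads $A^*Y=B^*U+N$. The *poles* are the roots of $\lambda^{n_a}A^*(1/\lambda)$, counted with multiplicity. Explosive poles thus correspond to zeros of $A^*$ in the open unit disc $\mathbb D$.

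**Aim:** decide when the SPS region, taken as a subset of all of $\mathbb R^d$, shrinks to $\theta^*$.

**Assumption 1 (orders).** The vector $\theta^*$ is deterministic, and at least one order is exact: $a^*_{n_a}\ne0$, or $n_b\ge1$ and $b^*_{n_b}\neq0$.

**Assumption 2 (symmetry).** The input is deterministic. For each $n$, the law of $(N_1,\dots,N_n)$ is unchanged when the signs of any of its entries are reversed.

### 2.2 Least-squares cost

Write $\langle x,y\rangle_n=\frac1n\sum_{t=1}^nx_ty_t$ and $\|x\|_n^2=\langle x,x\rangle_n$. The prediction errors of $\theta$ form the signal $\hat N(\theta)=A_\theta Y-B_\theta U$. A least-squares estimate attains the cost

$$J_{0,n}=\min_{\theta\in\mathbb R^d}\|\hat N(\theta)\|_n^2\le\|N\|_n^2 .$$

## 3 The SPS Confidence Region

We recall the construction of [9]. Fix integers $m>q>0$. Let $\alpha_{i,t}$, for $1\le i<m$ and $t\ge1$, be *random signs*, that is, independent variables uniform on $\{-1,1\}$. They are independent of the noise, and the same array serves all sample sizes. Put $\alpha_{0,t}=1$.

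For each $\theta\in\mathbb R^d$, the perturbed outputs are defined by

$$A_\theta\bar Y_i(\theta)=B_\theta U+\alpha_i\circ\hat N(\theta),\qquad i=0,\dots,m-1. \tag{2}$$

In particular $\bar Y_0(\theta)=Y$. With $\bar\varphi_{i,t}=[-\bar Y_{i,t-1}(\theta),\dots,-\bar Y_{i,t-n_a}(\theta),U_{t-1},\dots,U_{t-n_b}]^{\mathrm T}$, let

$$S_i(\theta)=\Big(\frac1n\sum_{t=1}^n\bar\varphi_{i,t}\bar\varphi_{i,t}^{\mathrm T}\Big)^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\bar\varphi_{i,t}\hat N_t(\theta),$$

where a pseudoinverse is used if needed. The region $\widehat\Theta_n$ consists of all $\theta\in\mathbb R^d$ for which at least $q$ of the numbers $\|S_i(\theta)\|$, $i\ge1$, exceed $\|S_0(\theta)\|$. Ties are broken by a random permutation. Under Assumption 2, $\Pr\{\theta^*\in\widehat\Theta_n\}=1-q/m$ for every $n$ [9, Theorem 1].

We will use an equivalent form of the comparison. The number $\|S_i(\theta)\|$ is the $\|\cdot\|_n$-norm of the orthogonal projection of $\alpha_i\circ\hat N(\theta)$ onto the span of the $d$ components of $\bar\varphi_i$. By Pythagoras' theorem,

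$$\|S_i(\theta)\|^2=\|\hat N(\theta)\|_n^2-J_{i,n}(\theta),\qquad J_{i,n}(\theta)=\min_{\theta'}\|A_{\theta'}\bar Y_i(\theta)-B_{\theta'}U\|_n^2. \tag{3}$$

Here $J_{0,n}(\theta)=J_{0,n}$. Hence

$$\theta\in\widehat\Theta_n\ \Longrightarrow\ J_{i,n}(\theta)\le J_{0,n}\le\|N\|_n^2\ \text{ for at least $q$ indices } i\ge1. \tag{4}$$

Conversely, $\theta\in\widehat\Theta_n$ whenever $J_{i,n}(\theta)<J_{0,n}$ for $q$ indices.

## 4 Asymptotic Results

We call SPS *strongly consistent* if, with probability one (w.p.1), for every $\varepsilon>0$ we have

$$\widehat\Theta_n\subseteq\{\theta\in\mathbb R^d:\|\theta-\theta^*\|\le\varepsilon\}\quad\text{for all large }n.$$

### 4.1 Assumptions

For a set $E$ of times, let $\operatorname{fr}_n(E)=|E\cap\{1,\dots,n\}|/n$.

**Assumption 3 (noise power).** W.p.1,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nN_t^2\,\mathbf 1(|N_t|>K)=0. \tag{5}$$

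In addition, either $\liminf_n\|N\|_n>0$ w.p.1, or $A^*$ and $B^*$ are coprime.

By the ergodic theorem, this holds for every stationary ergodic noise with finite positive variance, whatever $A^*$ and $B^*$ are. Stationarity is not required, however, and $\|N\|_n$ need not converge.

**Assumption 4 (excitation).** We have $\limsup_t|U_t|^{1/t}\le1$. There is $\gamma>0$ such that, for all large $n$ and all unit vectors $c\in\mathbb R^d$,

$$\operatorname{fr}_n\{t:|c_1U_{t-1}+\dots+c_dU_{t-d}|\ge\gamma\}\ge\gamma. \tag{6}$$

If $n_b=0$, the input plays no role and the conditions on it can be ignored.

These assumptions follow from those used for consistency in [9], namely Assumptions 1–6 there. That paper takes the orders as known and the polynomials as coprime. Its eighth-moment condition gives $\sum_{t\le n}N_t^4=O(n)$ w.p.1, which implies (5). Its input conditions give $U_t^4=O(t)$. They also give constants $\lambda,L>0$ such that, for large $n$, every signal in (6) has mean square at least $\lambda$ and mean fourth power at most $L$. By the Paley–Zygmund inequality, its square is at least $\lambda/2$ with frequency at least $\lambda^2/(4L)$, which gives (6).

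### 4.2 Global strong consistency

Recall that $k$ is the number of poles of modulus at least one.

**Theorem 1 (Global Strong Consistency).** *Let Assumptions 1–4 hold. If the system has no explosive pole, or if $q>d-k$, then SPS is strongly consistent.*

The proof is in Appendix A.1. Theorem 2 of [9] follows by taking a stable system and intersecting the region with $\Theta_c$.

If $\theta^*$ is interior to $\Theta_c$, Theorem 1 shows that w.p.1 $\widehat\Theta_n=\widehat\Theta_n\cap\Theta_c$ for all large $n$. For each fixed $m$, large-sample statements about the restricted region, such as those in the shape analysis of [9], therefore apply to the unrestricted one.

### 4.3 The exact threshold

The next result shows that the condition on $q$ reflects the actual behaviour of the algorithm.

**Theorem 2 (Exact Threshold).** *Let Assumptions 1, 2 and 4 hold, with $\sum_{t\le n}U_t^4=O(n)$ and with i.i.d. Gaussian noise of variance $\sigma^2>0$. Suppose that the system has an explosive pole. Put $\nu=1$ if some explosive pole is real. Otherwise put $\nu=2$, and assume that*

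$$(B_\theta U)_t=0\ \text{ for only finitely many $t\geq1$, whenever }B_\theta\ne0. \tag{7}$$

*(a) If $\nu q>d-k$, then SPS is strongly consistent.*

*(b) If $\nu q\le d-k$, then with positive probability there is a parameter $\theta\neq\theta^*$, not depending on $n$, that belongs to $\widehat\Theta_n$ for all large $n$.*

The proof is in Appendix A.2. Almost every realisation of Gaussian white noise, used as the input, satisfies all the input conditions.

An explosive system has $k\ge1$, and a system with one real explosive pole and otherwise stable nonzero poles has $k=\nu=1$. The two theorems therefore give the following design rule.

**Corollary 1.** *Fix $n_a\ge1$, $n_b\ge0$ and $m>q>0$. SPS is strongly consistent for every system, input and noise satisfying Assumptions 1–4 if and only if $q\ge n_a+n_b$.*

Assumption 1 cannot be omitted from Theorem 1 either, as we show in Appendix A.3.

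**Proposition 1.** *Let $n_a=n_b=1$, $\theta^*=0$, $U_1\ne0$ and $q=1$, and let the noise be i.i.d. standard Gaussian. For every $n\ge4$, the region $\widehat\Theta_n$ is unbounded with probability at least $1/8$.*

## 5 Example

Take $Y_t=\rho Y_{t-1}+U_{t-1}+N_t$, with noise and input as in Theorem 2. Here $d=2$. The choices $(m,q)=(20,1)$ and $(m,q)=(40,2)$ both give exact 95% regions. For $|\rho|\le1$, both are strongly consistent. For $|\rho|>1$, only the second one is.

The false parameters can be written down. For $|\rho|>1$, consider the candidate $[-\rho,\beta_i]^{\mathrm T}$ with

$$\beta_i=1-\frac{\sum_{t\ge1}\rho^{-t}(U_{t-1}+\alpha_{i,t}N_t)}{\sum_{t\ge1}\rho^{-t}(1-\alpha_{i,t})U_{t-1}}.$$

At this candidate, the coefficient of $\rho^t$ in the $i$th perturbed output vanishes. The regressor $\bar Y_{i,t-1}$ then equals a convergent combination of the driving terms at times $t,t+1,\dots$. It is correlated with the current perturbed error, so $\|S_i\|$ stays away from zero.

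When $\beta_i$ happens to be close to $1$, the limiting value of $\|S_0\|$ is small, and the candidate is accepted forever if $q=1$. For $q=2$, two perturbed outputs would have to lose their explosive mode at the same candidate, and this has probability zero.

## 6 Concluding Remarks and Open Problems

SPS for ARX systems needs no prior information on the size of the parameters or the location of the poles. With $q\ge d$, the unmodified algorithm is exact at every sample size and strongly consistent for stable, marginally stable and explosive systems alike.

Our proof uses compactness and gives no rate. Finite-sample bounds for the unrestricted region remain open. We have also not treated infinite-variance noise or closed-loop experiments. When both orders are overestimated, we do not know whether a large $q$ removes the unbounded part found in Proposition 1.

## A Proofs

Let $\mathbb T$ be the unit circle and $\omega$ its normalised arc length. The Mahler measure of a polynomial $P\ne0$ is $M(P)=\exp\int_{\mathbb T}\log|P|\,d\omega$. Its properties (B1)–(B3) are listed in Appendix B. We write $M_*=M(A^*)$ and use the convention $0\cdot\infty=0$.

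Factor $A^*=A_uA_s$ into real polynomials with constant term one, where $A_u$ carries the $k$ zeros in the closed unit disc. Put

$$Z=A_uY=(B^*U+N)/A_s .$$

By (5), $N_t^2=O(t)$. Hence the series $N$, $U$ and $Z$ converge in $\mathbb D$.

### A.1 Proof of Theorem 1

#### A.1.1 Outline of the proof

By (4), a candidate survives only if $q$ perturbed records can be fitted with a cost no larger than the noise power $\sigma^2$. Let $A$ be the autoregressive polynomial of the candidate, and $A'$ that of such a fit. Two applications of one spectral inequality bound the cost from below by

$$\sigma^2\cdot\frac{M(A)^2}{M_*^2}\cdot\frac{M(A')^2}{M(A)^2}.$$

The candidate cancels from this product, which is why it need not be restricted.

Next we show that $M(A')\ge M_*$ for at least one of the $q$ records. This is automatic when there is no explosive pole. Otherwise it follows from two facts: a good fit must contain every explosive mode present in its record, and a dimension count prevents all $q$ records from losing a mode.

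All the inequalities are then equalities. This leaves only the true system and finitely many systems obtained from it by reflecting poles in $\mathbb T$. The latter have additional explosive modes, which exclude them.

#### A.1.2 Proof

A *family* $x=(x^{(n)})$ is a collection of signals indexed by an infinite set of sample sizes. A single signal is regarded as a constant family. A family is *tight* if

$$\lim_{K\to\infty}\limsup_n\operatorname{fr}_n\{t:|x_t^{(n)}|>K\}=0.$$

Along a subsequence, the empirical distribution of $x_1^{(n)},\dots,x_n^{(n)}$ converges weakly on $[-\infty,\infty]$. The *power* $\mathcal P(x)\in[0,\infty]$ is the second moment of the limit. We pass to such a subsequence whenever we write $\mathcal P$. Each argument involves finitely many families, and further subsequences do not change powers already defined.

Weak convergence gives three facts.

- **(P1)** $\mathcal P(x)\le\liminf_n\|x^{(n)}\|_n^2$, and a family of finite power is tight.
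- **(P2)** By (5), $\|N\|_n$ is bounded, and $\|N\|_n\to\sigma$ implies $\mathcal P(|N|)=\sigma^2$, where $|N|=(|N_t|)$.
- **(P3)** By (6), $\mathcal P(D_nU)\ge\gamma^3\limsup_n\|D_n\|^2$ for real polynomials $D_n$ of degree at most $d$ with $D_n(0)=0$. Here $\|D_n\|$ is the Euclidean norm of the coefficients.

Let $[g]_T=\sum_{t\le T}g_tz^t$. Integers $T_n\to\infty$ are *cut-off times* for $x$ if $\max_{0\le j<n_a}|x^{(n)}_{T_n-j}|$ is bounded. Finitely many tight families have common cut-off times in $[n/2,n]$. Indeed, for large $K$, the times at which one of these maxima exceeds $K$ eventually have frequency below $1/4$.

The theorem rests on four lemmas, which are proved in Section A.1.3.

**Lemma 1 (power inequality).** *Let $\mathcal L$ be a deterministic finite-dimensional space of signals, and let $s$ be a sequence of random signs. W.p.1 the following holds simultaneously for all choices of the objects involved.*

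*Let $P_n\to P\ne0$ and $Q_n\to Q\ne0$ be real polynomials of degree at most $n_a$. Let $x^{(n)},v^{(n)}\in\mathcal L$, and suppose that $P_nw^{(n)}=Q_n(s\circ x^{(n)})+v^{(n)}$ with $\mathcal P(w)<\infty$. Then*

$$\mathcal P(w)\ge\mathcal P(x)\int_{\mathbb T}|Q/P|^2d\omega+\frac{\mathcal P(v)}{\max_{\mathbb T}|P|^2}.$$

**Lemma 2 (general position).** *Let $\mathcal X_0$ be a deterministic real vector space, of finite dimension $\ell$, of pairs $(X,V)$ of signals convergent in $\mathbb D$. Fix $\zeta_1,\dots,\zeta_r\in\mathbb D\setminus\{0\}$, and let $s_1,\dots,s_r$ be independent sequences of random signs. Put*

$$\mathcal X_j=\{(X,V)\in\mathcal X_0:(s_i\circ X+V)(\zeta_i)=0\text{ for }i=1,\dots,j\}.$$

*The following hold w.p.1.*

*(i) Either $\dim\mathcal X_r\le\ell-r$, or $X$ is a polynomial for every $(X,V)\in\mathcal X_r$. In particular, the latter holds if $r\ge\ell$.*

*(ii) Suppose that no $\zeta_i$ is real, and that $X$ has only finitely many zero terms for every nonzero $(X,V)\in\mathcal X_0$. Then $\dim\mathcal X_r\le\max(\ell-2r,0)$.*

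**Lemma 3 (division).** *Let $P_n\to P\ne0$ have degree at most $n_a$, and let $T_n$ be cut-off times for $w$. If $[P_nw^{(n)}]_{T_n}\to f$ locally uniformly in $\mathbb D$, then $f/P$ is holomorphic in $\mathbb D$, and $[w^{(n)}]_{T_n}\to f/P$ locally uniformly.*

For a sequence of parameters $\theta_n$, we use the normalisation

$$\tilde A_n=\frac{A_{\theta_n}}{M(A_{\theta_n})},\qquad\tilde B_n=\frac{B_{\theta_n}}{M(A_{\theta_n})},\qquad x^{(n)}=\tilde A_nY-\tilde B_nU. \tag{8}$$

**Lemma 4 (the observed record).** *W.p.1 the following holds for every sequence $\theta_n$ along which $\|N\|_n\to\sigma$ and $\mathcal P(x)<\infty$.*

*Along a subsequence, $\tilde A_n\to\tilde A$ and $\tilde B_n\to\tilde B$, where $M(\tilde A)=1$. With $D=\tilde AB^*-\tilde BA^*$ and a constant $c>0$,*

$$\mathcal P(x)\ \ge\ \sigma^2\int_{\mathbb T}|\tilde A/A^*|^2d\omega+c\|D\|^2\ \ge\ \sigma^2/M_*^2. \tag{9}$$

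*If $\sigma>0$, then $A_u$ divides $\tilde A$, and the series $X=\tilde AY-\tilde BU$ converges in $\mathbb D$ and is not a polynomial. In that case $[x^{(n)}]_{T_n}\to X$ locally uniformly, for any cut-off times $T_n$ of $x$.*

We now prove the theorem. Lemmas 1 and 2 will be applied to the signs $\alpha_i$ conditionally on the noise. There are finitely many such applications, and their spaces and points do not depend on the sequence $\theta_n$ below. Fix an outcome for which all of them hold, together with Assumption 3 and Lemma 4.

Let $\theta_n\in\widehat\Theta_n$ along an infinite set of sample sizes. It suffices to find a subsequence converging to $\theta^*$. For this it is enough to show that the limits in Lemma 4 satisfy

$$(\tilde A,\tilde B)=\kappa\,(A^*,B^*)\quad\text{for a constant }\kappa\ne0, \tag{10}$$

because $(A_{\theta_n},B_{\theta_n})=(\tilde A_n,\tilde B_n)/\tilde A_n(0)$.

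**Step 1: a lower bound on the refitted cost.** Pass to a subsequence along which $\|N\|_n\to\sigma$ and (4) holds for a fixed set $I$ of $q$ indices. For $i\in I$, let $(A'_{i,n},B'_{i,n})$ attain $J_{i,n}(\theta_n)$, and put

$$w_i^{(n)}=A'_{i,n}\bar Y_i(\theta_n)-B'_{i,n}U,\qquad\mu_{i,n}=M(A'_{i,n})\ge1.$$

By (4) and (P1), $\mathcal P(w_i)\le\sigma^2$. Multiplying $w_i^{(n)}$ by $\tilde A_n$ and using (2) eliminates the perturbed output:

$$\tilde A_nw_i^{(n)}=A'_{i,n}(\alpha_i\circ x^{(n)})+D'_{i,n}U,\qquad D'_{i,n}=A'_{i,n}\tilde B_n-\tilde A_nB'_{i,n}. \tag{11}$$

By (B2), we may assume that $\tilde A_n$ and $A'_{i,n}/\mu_{i,n}$ converge to polynomials of Mahler measure one. We may also assume that $\mu_{i,n}\to\mu_i\in[1,\infty]$.

Apply Lemma 1 to (11), with $P_n=\tilde A_n$, $Q_n=A'_{i,n}/\mu_{i,n}$, and $\mu_{i,n}x^{(n)}$ in place of $x^{(n)}$. The space $\mathcal L$ is spanned by $z^jY$ and $z^jU$, $0\le j\le d$. By (B3), the integral in the lemma is at least one. Since $\mathcal P(\mu_{i,n}x^{(n)})\ge\mu_i^2\mathcal P(x)$, we obtain

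$$\sigma^2\ge\mu_i^2\,\mathcal P(x)\quad\text{and}\quad\mathcal P(D'_{i,n}U)<\infty,\qquad i\in I. \tag{12}$$

In particular $\mathcal P(x)\le\sigma^2$, so Lemma 4 applies.

**Step 2: the case $\sigma=0$.** Here (9) and (12) give $\tilde AB^*=\tilde BA^*$. By Assumption 3, $A^*$ and $B^*$ are coprime. Thus $(\tilde A,\tilde B)$ is a nonzero polynomial multiple of $(A^*,B^*)$. Assumption 1 forces the multiplier to be constant, which is (10).

From now on $\sigma>0$. Then (9) and (12) give

$$\mu_i\le M_*\quad\text{for all }i\in I. \tag{13}$$

**Step 3: a good fit contains the explosive modes of its record.** By (13) and (B2), $A'_{i,n}$ is bounded. By (12) and (P3), so is $D'_{i,n}$. Hence $\tilde A_nB'_{i,n}$ is bounded, and so is $B'_{i,n}$ because $\tilde A\ne0$. Pass to limits $A'_i$ and $B'_i$. Then $A'_i(0)=1$ and $M(A_i')=\mu_i$.

Take common cut-off times $T_n$ for $x$ and the $w_i$, and put

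$$G_i=\alpha_i\circ X+\tilde BU.$$

Locally uniform convergence in $\mathbb D$ is the same as convergence in every norm $\sum_t|g_t|\varrho^t$, $0<\varrho<1$. It is therefore preserved by termwise sign changes, by multiplication with convergent polynomials of bounded degree, and by truncation at $T_n$.

By Lemma 4, the right side of (11), truncated at $T_n$, thus converges to $A_i'G_i-\tilde AB'_iU$. Lemma 3 gives

$$A'_iG_i/\tilde A\ \text{ is holomorphic in }\mathbb D,\qquad i\in I. \tag{14}$$

**Step 4: $\mu_i\ge M_*$ for some $i\in I$.** If there is no explosive pole, then $M_*=1$ by (B1), and the claim is immediate.

Otherwise $q>d-k$. Since $A_u$ divides $\tilde A$, the pair $(X,\tilde BU)$ belongs to

$$\mathcal X_0=\{(FZ-BU,\ BU):\ \deg F\le n_a-k,\ \deg B\le n_b,\ B(0)=0\}, \tag{15}$$

where $F$ and $B$ range over real polynomials. This space does not depend on the signs $\alpha_i$, and its dimension is at most $d-k+1\le q$.

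Suppose that each $G_i$, $i\in I$, vanishes at some zero $\zeta_i\in\mathbb D$ of $A^*$. There are finitely many possibilities for $I$ and $(\zeta_i)$, and Lemma 2(i) applies to each. It shows that $X$ is a polynomial, contrary to Lemma 4.

Hence some $G_i$ is nonzero at every zero of $A^*$ in $\mathbb D$. By (14), each of these zeros is a zero of $A'_i$ of at least the same multiplicity. Now (B1) gives $\mu_i\ge M_*$.

**Step 5: excluding reflected systems.** By Step 4 and (12), $\mathcal P(x)\le\sigma^2/M_*^2$. Equality therefore holds throughout (9), and (B3) yields

$$\tilde AB^*=\tilde BA^*,\qquad|\tilde A|=|A^*|/M_*\ \text{ on }\mathbb T. \tag{16}$$

The rational function $\Phi=M_*\tilde A/A^*$ has no pole in the closed disc, has modulus one on $\mathbb T$, and satisfies $\Phi(z)\Phi(1/z)=1$.

If $a^*_{n_a}\ne0$, then $\Phi$ is bounded at infinity. The same is true if $b^*_{n_b}\ne0$, since then $\Phi=M_*\tilde B/B^*$. So Assumption 1 gives $\Phi(0)\ne0$, that is, $\tilde A(0)\ne0$.

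Only finitely many pairs $(\tilde A,\tilde B)$ satisfy (16), and they are deterministic. Indeed, the identity $M_*^2\tilde A(z)\tilde A(1/z)=A^*(z)A^*(1/z)$ confines the zeros of $\tilde A$ to a finite set. Its zeros and its modulus on $\mathbb T$ determine $\tilde A$ up to sign, and $\tilde A$ determines $\tilde B$.

For each such pair with $\tilde A(0)\neq0$ and $A_u$ dividing $\tilde A$, apply Lemma 2(i) to the line spanned by $(X,\tilde BU)$. Do this with $r=1$, for each $i$ and each zero of $\tilde A$ in $\mathbb D$. Since our $X$ is not a polynomial, $G_i$ vanishes at none of these zeros.

By (14), they are all zeros of $A'_i$, with multiplicity. Using (13), (B1) and $M(\tilde A)=1$, we get

$$M_*\ \ge\ \mu_i\ \ge\prod_{\zeta\in\mathbb D,\ \tilde A(\zeta)=0}\frac1{|\zeta|}\ =\ \frac1{|\tilde A(0)|}\ =\ \frac{M_*}{|\Phi(0)|}.$$

Thus $|\Phi(0)|\ge1$, and $\Phi$ is constant by the maximum principle. Together with (16), this proves (10). ∎

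#### A.1.3 Proofs of Lemmas 1–4

We first show that random signs are equidistributed along all sets of times that can be described through $\mathcal L$. Extend $s$ to $t\le0$ by further independent signs.

Let $\mathcal L_h$ be the span of the shifts of elements of $\mathcal L$ by at most $h$ steps in either direction. Let $\mathcal E_h$ consist of the intersections of at most $h$ sets $\{t:y_t>c\}$, with $y\in\mathcal L_h$ and $c\in\mathbb R$.

**Lemma 5.** *W.p.1, for every $h\ge1$, every $\Delta\subseteq\{-h,\dots,h\}$ and every $\epsilon\in\{-1,1\}^\Delta$,*

$$\sup_{E\in\mathcal E_h}\Big|\operatorname{fr}_n\{t\in E:s_{t+j}=\epsilon_j\text{ for all }j\in\Delta\}-2^{-|\Delta|}\operatorname{fr}_n(E)\Big|\to0.$$

*Proof.* Fix $E$, and split it into residue classes modulo $2h+1$. Within a class, the indicators of the pattern $\epsilon$ are independent. By (B4), the difference exceeds $\eta>0$ with probability at most $2(2h+1)\exp(-n\eta^2/(2(2h+1)^2))$.

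By (B5), the number of distinct sets $E\cap\{1,\dots,n\}$, $E\in\mathcal E_h$, is bounded by a polynomial in $n$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

**Proof of Lemma 1.** Fix an outcome for which Lemma 5 holds. No other property of the signs is used.

*Tightness.* Let $Q_{n,j}$ be the coefficients of $Q_n$. For $\epsilon\in\{-1,1\}^{n_a+1}$, put

$$y_t^\epsilon=\sum_{j=0}^{n_a}Q_{n,j}\epsilon_jx^{(n)}_{t-j}+v_t^{(n)}.$$

Then $y^\epsilon\in\mathcal L_{n_a}$, and $(P_nw^{(n)})_t=y_t^\epsilon$ whenever $(s_t,\dots,s_{t-n_a})=\epsilon$. By Lemma 5,

$$\begin{aligned}\operatorname{fr}_n\{|P_nw^{(n)}|>K\}&=2^{-n_a-1}\sum_\epsilon\operatorname{fr}_n\{|y^\epsilon|>K\}+o(1)\\&\ge2^{-n_a-1}\operatorname{fr}_n\Big\{t:\sum_j|Q_{n,j}x^{(n)}_{t-j}|+|v_t^{(n)}|>K\Big\}+o(1).\end{aligned}$$

The second line holds because the quantity compared with $K$ there equals $\max_\epsilon|y^\epsilon_t|$. The family $P_nw^{(n)}$ is tight and $Q\ne0$. Hence $x$ and $v$ are tight.

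*A stationary limit.* Let $\tau$ be uniform on $\{1,\dots,n\}$. The laws of

$$(w^{(n)}_{\tau+t},\ x^{(n)}_{\tau+t},\ v^{(n)}_{\tau+t},\ s_{\tau+t})_{t\in\mathbb Z}$$

are tight in the product topology. By Prokhorov's theorem, a subsequence converges to a process $(\mathsf W,\mathsf X,\mathsf V,\mathsf S)$. This process is stationary, since shifting $\tau$ by one changes its law by $1/n$ in total variation.

The second moments of $\mathsf W_0$, $\mathsf X_0$ and $\mathsf V_0$ are $\mathcal P(w)$, $\mathcal P(x)$ and $\mathcal P(v)$. The assumed relation involves finitely many lags with convergent coefficients, so it passes to the limit:

$$P\mathsf W=Q(\mathsf S\circ\mathsf X)+\mathsf V. \tag{17}$$

Apply Lemma 5 to finite intersections of sets $\{t:x^{(n)}_{t+j}>c_j\}$ and $\{t:v^{(n)}_{t+j}>c'_j\}$, where the thresholds are continuity points of the limit laws. It follows that $\mathsf S$ is a sequence of random signs independent of $(\mathsf X,\mathsf V)$.

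*Spectral measures.* By (17),

$$\mathbb E[(P\mathsf W)_0^2\mid\mathsf X,\mathsf V]=\sum_jQ_j^2\mathsf X_{-j}^2+\mathsf V_0^2.$$

So $\mathsf X$ and $\mathsf V$ have finite second moments. The process $\mathsf S\circ\mathsf X$ is white with variance $\mathcal P(x)$, and it is orthogonal to $\mathsf V$ at all lags. By (B6), the spectral measures satisfy

$$|P|^2d\Sigma_{\mathsf W}=\mathcal P(x)|Q|^2d\omega+d\Sigma_{\mathsf V}.$$

In particular, $\Sigma_{\mathsf V}$ puts no mass on the zeros of $P$. Dividing by $|P|^2$ away from these zeros and integrating proves the lemma. ∎

**Proof of Lemma 2.** We first note that a series $\sum_ts_tc_t$ with random signs has no atoms, if $\sum_t|c_t|<\infty$ and infinitely many of the $c_t\in\mathbb C$ are nonzero. Choose $t_1<t_2<\cdots$ with $0<|c_{t_{j+1}}|\le|c_{t_j}|/3$, and condition on all other signs. Distinct choices of $(s_{t_j})$ give distinct sums, and each choice has probability zero.

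(i) Condition on $s_1,\dots,s_{j-1}$, which determine $\mathcal X_{j-1}$. Suppose that this space contains a pair whose $X$ is not a polynomial. By the preceding remark, that pair w.p.1 violates the $j$th equation, so $\dim\mathcal X_j<\dim\mathcal X_{j-1}$. Induction on $j$ gives (i).

(ii) Condition as before, and write $s=s_j$ and $\zeta=\zeta_j$. If $\dim\mathcal X_{j-1}\le1$, the argument for (i) gives $\mathcal X_j=\{0\}$.

Otherwise, take linearly independent pairs $(X,V)$ and $(X',V')$ in $\mathcal X_{j-1}$. Put $g=(s\circ X+V)(\zeta)$ and $g'=(s\circ X'+V')(\zeta)$. The dimension drops by two outside the event $E=\{\operatorname{Im}(g\overline{g'})=0\}$.

Suppose that $\Pr(E)>0$. Approximate $E$ by events depending on finitely many signs. This shows that the symmetric difference between $E$ and its image under reversal of $s_t$ has probability tending to zero as $t\to\infty$. For all large $t$, some sign sequence therefore lies in $E$ under all four choices of $(s_t,s_{t+1})$.

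The coefficient of $s_ts_{t+1}$ in $\operatorname{Im}(g\overline{g'})$ must then vanish. This coefficient is

$$|\zeta|^{2t}\operatorname{Im}(\zeta)\,(X_{t+1}X'_t-X_tX'_{t+1}).$$

Since $X_t\neq0$ for large $t$, the ratio $X'_t/X_t$ is eventually constant. A nontrivial combination of the two pairs thus has a polynomial first entry, contrary to the hypothesis. Hence $\Pr(E)=0$, and induction gives (ii). ∎

**Proof of Lemma 3.** The difference $P_n[w^{(n)}]_{T_n}-[P_nw^{(n)}]_{T_n}$ contains only the powers $z^{T_n+1},\dots,z^{T_n+n_a}$. Its coefficients are bounded, by the definition of cut-off times. Hence $P_n[w^{(n)}]_{T_n}\to f$ locally uniformly.

The polynomials $[w^{(n)}]_{T_n}$ therefore converge uniformly on every circle $|z|=\varrho<1$ that contains no zero of $P$. By the maximum principle they converge uniformly inside it. The limit is holomorphic, and its product with $P$ is $f$. ∎

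**Proof of Lemma 4.** By Assumption 2, $N=s\circ|N|$ with random signs $s$ independent of $|N|$. As in [9], auxiliary signs are used at the times when $N_t=0$. We apply Lemmas 1 and 2 to $s$, conditionally on $|N|$. The space $\mathcal L$ is spanned by $|N|$ and $zU,\dots,z^dU$.

By (B2), we may assume that $\tilde A_n\to\tilde A$ with $M(\tilde A)=1$. From (1) and (8),

$$A^*x^{(n)}=\tilde A_n(s\circ|N|)+D_nU,\qquad D_n=\tilde A_nB^*-\tilde B_nA^*. \tag{18}$$

Lemma 1, (P2) and (P3) give

$$\mathcal P(x)\ge\sigma^2\int_{\mathbb T}|\tilde A/A^*|^2d\omega+c\limsup_n\|D_n\|^2,\qquad c=\gamma^3/\max_{\mathbb T}|A^*|^2.$$

So $D_n$ is bounded, and hence $\tilde B_n$ is bounded. Passing to a subsequence and using (B3) proves (9).

Now let $\sigma>0$. The family $x$ is tight, so it has cut-off times. For any such times, Lemma 3 applied to (18) shows that $[x^{(n)}]_{T_n}$ converges locally uniformly. Its coefficients converge to those of $X$. Thus $X$ converges in $\mathbb D$, and there

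$$A^*(X+\tilde BU)=\tilde A\,(B^*U+N).$$

Since $\sigma>0$, the series $|N|$ is not a polynomial. Lemma 2(i), applied to the line spanned by $(|N|,B^*U)$, shows that $B^*U+N$ is nonzero at each zero of $A^*$ in $\mathbb D$. These zeros are therefore zeros of $\tilde A$, with multiplicity. The same holds for the zeros of $A^*$ on $\mathbb T$, because the integral in (9) is finite. So $A_u$ divides $\tilde A$.

Finally, $A^*X=\tilde A(s\circ|N|)+DU$. If $X$ were a polynomial, the left side would have power zero. Lemma 1 with $P=1$ would then give $0\ge\sigma^2\int_{\mathbb T}|\tilde A|^2d\omega$, which is false. ∎

### A.2 Proof of Theorem 2

Gaussian white noise satisfies Assumption 3, so the results above are available.

#### A.2.1 Consistency above the threshold

For $\nu=1$, part (a) is contained in Theorem 1. For $\nu=2$, only Step 4 of that proof changes: we use Lemma 2(ii) in place of Lemma 2(i). Since $2q\ge d-k+1$, it gives $X=0$, which is again a contradiction.

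It remains to check the hypothesis of Lemma 2(ii) for the space (15). The term $(FZ-BU)_t$ is the inner product of the coefficient vector of $(F,B)$ with

$$\psi_t=[Z_t,\dots,Z_{t-n_a+k},-U_{t-1},\dots,-U_{t-n_b}]^{\mathrm T}\in\mathbb R^{d-k+1}.$$

Call a set of $d-k+1$ times *admissible* if the times exceed $n_a$, are more than $n_a$ apart, and the input parts of their vectors $\psi_t$ span $\mathbb R^{n_b}$.

The determinant of these vectors is a nonzero polynomial in distinct samples of $Z$, and these samples have a joint density. So w.p.1 the determinant is nonzero for all of the countably many admissible sets. By (7), every infinite set of times contains an admissible set. Hence $FZ-BU$ has only finitely many zero terms whenever $(F,B)\ne0$. ∎

#### A.2.2 Inconsistency at and below the threshold

Choose a zero $\zeta\in\mathbb D$ of $A^*$, real if $\nu=1$. Put $\mathbb K=\mathbb R$ if $\nu=1$, and $\mathbb K=\mathbb C$ if $\nu=2$.

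Let $\mathcal H$ be the affine space of parameters with $A_\theta=A_uF$, where $F=1+f_1z+\dots+f_{n_a-k}z^{n_a-k}$. It has dimension $d-k$ and contains $\theta^*$. For $\theta\in\mathcal H$, the series

$$\hat N(\theta)=FZ-B_\theta U,\qquad G_i^\theta=\alpha_i\circ\hat N(\theta)+B_\theta U=A_\theta\bar Y_i(\theta)$$

converge in $\mathbb D$. Part (b) follows at once from the next two lemmas.

**Lemma 6.** *There is a deterministic $\delta>0$ such that, w.p.1, for every $i\ge1$ and every $\theta\in\mathcal H$ with $\|\theta-\theta^*\|<\delta$ and $G_i^\theta(\zeta)=0$, we have $\|S_i(\theta)\|>\|S_0(\theta)\|$ for all large $n$.*

**Lemma 7.** *Let $\nu q\le d-k$ and $\delta>0$. With positive probability there is $\theta\in\mathcal H$ with $0<\|\theta-\theta^*\|<\delta$ and $G_1^\theta(\zeta)=\dots=G_q^\theta(\zeta)=0$.*

**Proof of Lemma 6.** The filter $1/A_s$ is stable. By Young's convolution inequality, $\limsup_n\frac1n\sum_{t\le n}Z_t^4$ is w.p.1 bounded by a deterministic constant. Hence there is a deterministic $C$ such that, for all $\theta\in\mathcal H$ with $\|\theta-\theta^*\|\le1$,

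$$\limsup_n\|\hat N(\theta)-N\|_n\le C\|\theta-\theta^*\|,\qquad\limsup_n\|G_i^\theta\|_n\le C. \tag{19}$$

*The reference sum.* Apply Lemma 4 to least-squares estimates $\theta_n$ along any subsequence. This is possible because $\|x^{(n)}\|_n^2\le J_{0,n}\le\|N\|_n^2$. We get $\mathcal P(x)\ge\sigma^2/M_*^2$, and $A_u$ divides $\tilde A$. By (B1), $|\tilde A(0)|\le1/M_*$.

Since $J_{0,n}=\|x^{(n)}\|_n^2/\tilde A_n(0)^2$, it follows that $\liminf J_{0,n}\ge\sigma^2$ along a further subsequence. Therefore $J_{0,n}\to\sigma^2$, and $S_0(\theta^*)\to0$ by (3). A projection does not increase norms, so (19) gives

$$\limsup_n\|S_0(\theta)\|\le C\|\theta-\theta^*\|. \tag{20}$$

*The perturbed sum.* Let $\Lambda=z-\zeta$ if $\nu=1$, and $\Lambda=(z-\zeta)(z-\bar\zeta)$ if $\nu=2$. The real polynomial $z^\nu A_\theta/\Lambda$ has degree at most $n_a$ and no constant term. So

$$\xi=(z^\nu A_\theta/\Lambda)\,\bar Y_i(\theta)=z^\nu G_i^\theta/\Lambda$$

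is a linear combination of the components of $\bar\varphi_i$. It converges in $\mathbb D$, because $G_i^\theta$ vanishes at the zeros of $\Lambda$.

For $|z|>|\zeta|$ we have $z^\nu/\Lambda=\sum_{j\ge0}h_jz^{-j}$, with $h_0=1$ and $|h_j|\le(j+1)|\zeta|^j$. Comparing Laurent coefficients on $|\zeta|<|z|<1$ gives

$$\xi_t=\sum_{j\ge0}h_jG^\theta_{i,t+j}. \tag{21}$$

Put $e=\alpha_i\circ\hat N(\theta)$. W.p.1, simultaneously for all $\theta\in\mathcal H$,

$$\frac1n\sum_{t=1}^ne_te_{t+j}\to0\quad(j\ge1),\qquad\frac1n\sum_{t=1}^ne_t(B_\theta U)_{t+j}\to0\quad(j\ge0). \tag{22}$$

To see this, expand both averages in the coefficients of $F$ and $B_\theta$. For each $j$ we get finitely many averages of the form $\frac1n\sum_t\alpha_{i,t}\alpha_{i,t+j}c_t$ or $\frac1n\sum_t\alpha_{i,t}c_t$. Each $c_t$ is a product of two samples of $Z$ or $U$, so $\sum_{t\le n}c_t^2=O(n)$. For fixed $j\ge1$, the products $\alpha_{i,t}\alpha_{i,t+j}$ are again independent signs. Conditionally on the noise, (B4) and the Borel–Cantelli lemma prove (22).

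The $\|\cdot\|_n$-norm of $(G^\theta_{i,t+j})_t$ is at most $\sqrt{1+j}\,\sup_r\|G_i^\theta\|_r$. Dominated convergence in $j$ therefore applies to (21). With $\bar h=\sum_j|h_j|$, it gives

$$\limsup_n\|\xi\|_n\le C\bar h,\qquad\langle\xi,e\rangle_n=\|e\|_n^2+o(1).$$

Now $\|S_i(\theta)\|\ge\langle\xi,e\rangle_n/\|\xi\|_n$. For $\|\theta-\theta^*\|<\delta\le\min(1,\sigma/C)$, we conclude from (19) that

$$\liminf_n\|S_i(\theta)\|\ge\frac{(\sigma-C\delta)^2}{C\bar h}.$$

For small $\delta$ this exceeds $C\delta$, and (20) completes the proof. ∎

**Proof of Lemma 7.** For $0\le j\le n_a-k$, let $H_j\in\mathbb K^q$ have the entries $\sum_t\alpha_{i,t}Z_{t-j}\zeta^t$, $i=1,\dots,q$. For the coefficient vector $b$ of $B_\theta$, let $\Gamma b\in\mathbb K^q$ have the entries $(B_\theta U-\alpha_i\circ(B_\theta U))(\zeta)$. The $q$ equations read

$$H_0+\sum_{j=1}^{n_a-k}f_jH_j+\Gamma b=0. \tag{23}$$

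The real-linear map $\Gamma$ does not depend on the noise. Apply Lemma 2 to the pairs $(-B_\theta U,B_\theta U)$. For $\nu=1$ use part (i), noting that by (6) the series $B_\theta U$ is not a polynomial unless $b=0$. For $\nu=2$ use part (ii) and (7). In both cases $\Gamma$ has real rank $\min(n_b,\nu q)$ w.p.1.

Given the signs, the matrix $H=[H_0,\dots,H_{n_a-k}]$ is affine in the noise, hence Gaussian. We claim that it is nondegenerate, so that it has an everywhere positive density.

Adding $z^tA_s$ to $N$ changes finitely many noise samples and adds $z^t$ to $Z$. It therefore adds to $H$ the matrix

$$\zeta^t\big(\alpha_{i,t+j}\zeta^j\big)_{i,j}.$$

It suffices to show that these matrices, for $t\ge1$, span the matrix space over $\mathbb R$. W.p.1 every sign pattern $(\alpha_{i,t+j})_{i,j}$ occurs, which settles the case $\nu=1$.

For $\nu=2$, let $t$ be the first occurrence of a pattern. Of any two consecutive integers $t'$, at least one has $\zeta^{t'-t}\notin\mathbb R$. So w.p.1 the pattern recurs at such a time, and the real span contains every complex multiple of the corresponding matrix. This proves the claim.

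We have $n_a-k\ge\nu q-n_b$, and the vectors $H_j$, $j\ge1$, have a joint density given the signs. Hence the real-linear map $(f,b)\mapsto\sum_{j\ge1}f_jH_j+\Gamma b$ is w.p.1 onto $\mathbb K^q$.

This map then sends $\{\theta\in\mathcal H:0<\|\theta-\theta^*\|<\delta\}$ to a nonempty open set. Given the signs and the other columns, $-H_0$ falls in this set with positive probability. On that event (23) has the required solution. ∎

### A.3 Proof of Proposition 1

Write $\alpha_t=\alpha_{1,t}$, and work on the event $\alpha_1=\alpha_2=-1$, which has probability $1/4$. For $\zeta\ne0$, consider the candidate $\theta=[-1/\zeta,\ \beta/\zeta]^{\mathrm T}$. Up to time $n$, equation (2) is equivalent to $\bar Y_1=-Y_1$ together with

$$\bar Y_{t-1}=\zeta\bar Y_t+\alpha_t(Y_{t-1}-\zeta Y_t)-\beta(1-\alpha_t)U_{t-1},\qquad t=2,\dots,n,$$

where the index of the perturbation is suppressed.

Fix a terminal value $\bar Y_n=y$ and solve this recursion backwards. The solution is polynomial in $(\zeta,\beta)$, and at $\zeta=0$ it has $\bar Y_1=-Y_1-2\beta U_1$. By the implicit function theorem, the condition $\bar Y_1=-Y_1$ holds along a curve $\beta(\zeta)$ with $\beta(\zeta)\to0$ as $\zeta\to0$.

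Along this curve $\|\theta\|\to\infty$, and the perturbed record tends to $(Y'_1,\dots,Y'_{n-1},y)$, where $Y'_t=\alpha_{t+1}Y_t$.

Let $L_j(\cdot)$ be the least sum of squared prediction errors over the first $j$ samples of a record. Choose $y$ to be the value predicted by a minimiser for $L_{n-1}(Y')$. Evaluating the cost at this minimiser gives

$$\limsup_{\zeta\to0}\,nJ_{1,n}(\theta)\le L_{n-1}(Y').$$

Here $Y=N$. Given the signs, $(Y,Y')$ and $(Y',Y)$ thus have the same law over the first $n-1$ samples. So $L_{n-1}(Y')\le L_{n-1}(Y)$ with conditional probability at least $1/2$.

The regressors $[-Y_1,U_1]$ and $[-Y_2,U_2]$ are linearly independent w.p.1. For $n\geq4$, the minimiser for $L_{n-1}(Y)$ is therefore unique, and w.p.1 it does not predict $Y_n$ exactly. Thus $L_{n-1}(Y)<L_n(Y)=nJ_{0,n}$.

With probability at least $1/8$, we conclude that $J_{1,n}(\theta)<J_{0,n}$ for all small $\zeta\ne0$. These parameters form an unbounded subset of $\widehat\Theta_n$. ∎

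## B Main Theoretical Tools for the Proofs

For the Mahler measure see [17], for (B4) and (B5) see [18], and for (B6) see [11].

**(B1) Jensen's formula.** For a polynomial $P\neq0$, we have $|P(0)|=M(P)\prod|\zeta|$. The product runs over the zeros of $P$ in $\mathbb D$, with multiplicity. In particular, $P(0)=1$ implies $M(P)\ge1$.

**(B2) Compactness.** The polynomials of degree at most $n_a$ with $M(P)=1$ are exactly the products of $n_a$ factors $u-vz$ with $u,v\in\mathbb C$ and $\max(|u|,|v|)=1$. They form a compact set not containing zero. By homogeneity, $M$ is continuous on the nonzero polynomials of degree at most $n_a$, and a bound on $M(P)$ bounds the coefficients of $P$.

**(B3) Jensen's inequality.** For nonzero polynomials $P$ and $Q$, we have $\int_{\mathbb T}|Q/P|^2d\omega\ge M(Q)^2/M(P)^2$. Equality holds if and only if $|Q/P|$ is constant on $\mathbb T$.

**(B4) Hoeffding's inequality.** If $\xi_1,\dots,\xi_n$ are independent and centred, with $|\xi_t|\le c_t$, then $\Pr\{|\sum_t\xi_t|>u\}\le2\exp(-u^2/(2\sum_tc_t^2))$ for $u>0$.

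**(B5) Counting half-spaces.** Let $y$ range over an $\ell$-dimensional space of real sequences, and let $c$ range over $\mathbb R$. There are at most $(n+1)^{\ell+1}$ distinct sets $\{1\le t\le n:y_t>c\}$.

**(B6) Spectral measures.** For a real stationary process $\mathsf W$ with finite second moment, there is a unique finite positive measure $\Sigma_{\mathsf W}$ on $\mathbb T$ with $\mathbb E[\mathsf W_0\mathsf W_j]=\int z^jd\Sigma_{\mathsf W}$ for all $j\in\mathbb Z$. For a real polynomial $P$, the process $P\mathsf W$ has spectral measure $|P|^2d\Sigma_{\mathsf W}$.
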